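\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Jn}{J_{\mathrm{noise}}}
\newcommand{\Ra}{R_{\mathrm{ave}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{On waiting times in noisy symmetric consensus:\\ a sharp resistance bound for stationary updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus with symmetric updates $I-\epsilon L(t)$, where $L(t)$ is the Laplacian of a fixed graph with time-varying edge weights in $[0,1]$ and $\epsilon d_{\max}<1$. The weights form a stationary process that is independent of the additive noise and may have any dependence across edges and times. We bound the steady-state mean square error by $d_{\max}$ times the average effective resistance of the network in which an edge with waiting time $T$ has resistance $\E[T^2/(1+\ln T)^2]$. For unit noise variance, the constant depends only on $\epsilon d_{\max}$. This function of $T$ is optimal in the worst case, logarithm included: no weaker moment condition gives a resistance bound on all graphs, even for ergodic node activations and maximum degree four. For deterministic schedules that fully activate every edge at least once every $B$ steps, we find that the worst-case convergence time is of order $(B/\ln B)^2$ times the inverse spectral gap. We close with examples of Markovian, heavy-tailed and four-wise independent activations.
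\end{abstract}

\section{Introduction}

Additive noise keeps the agents of a consensus system from agreeing. On a fixed undirected network, the remaining mean square error is governed by effective resistances \cite{xiao,bamieh,lovisari,jadbabaie}. Vizuete, Frasca and Panteley \cite{vfp} extended this principle to Randomly Induced Discretized Laplacians (RIDL), a model of Open Multi-Agent Systems in which only the active nodes of an underlying graph interact. They proved that the noise index $\Jn$ is of order $d_{\max}\Ra$, where $d_{\max}$ is the maximum degree and $\Ra$ the average effective resistance. Their model redraws the activity of every agent independently at every step. Since real agents have long sessions, long outages and correlated schedules, they proposed the study of dependent updates as future work.

For dependent updates, almost sure consensus without noise is characterized in \cite{tahbaz}. With noise, exact formulas are available for Markov switching among connected graphs \cite{cen}; they involve matrices whose dimension is $N^2$ times the number of graphs. For deterministic sequences that are jointly connected over $B$ steps, the worst-case convergence time is of order $BN^2$ \cite{nedic}, a bound that does not see the underlying graph. Rates in terms of a Laplacian weighted by local delays are obtained in \cite{even} for Poisson and loss-network activations. These results leave open which dependent processes obey the resistance law, and how much an intermittent link can cost.

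In this paper we answer both questions in terms of the time $T_e$ that one has to wait for edge $e$ to accumulate unit weight. The relevant function is
\begin{equation}\label{eq:Phi}
\Phi(T)=\Big(\frac{T}{1+\ln T}\Big)^2 .
\end{equation}
Consider updates $I-\epsilon L(t)$ with $\epsilon d_{\max}<1$ fixed, and stationary weights in $[0,1]$ that are independent of the noise. We prove that $\Jn$ is at most a constant times $\sigma^2d_{\max}\Ra(r)$, where $\sigma^2$ is the noise variance and edge $e$ has resistance $r_e=\E[\Phi(T_e)]$. No mixing, Markov or ergodicity assumption is needed. Together with a lower bound, this gives $\Jn=\Theta(d_{\max}\Ra)$ whenever the $r_e$ are uniformly bounded.

We then show that $\Phi$ cannot be improved. Activating all edges together once every $B$ steps slows the system by a factor $B$, and one might expect this to be the worst case. Instead, we construct graphs of maximum degree four, with schedules of active nodes that use every edge once every $B$ steps, for which both the noise index and the convergence time lose a factor of order $\Phi(B)$. It follows that a uniform bound on $\E[\psi(T_e)]$, with $\psi$ nondecreasing, implies the resistance law on all graphs if and only if $\psi$ dominates a multiple of $\Phi$.

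The closest technique comes from random walks among degenerate dynamic conductances. Mourrat and Otto \cite{mourrat} showed that, along solutions, the dissipation controls a Dirichlet form with time-averaged weights. This idea led to invariance principles when $T_e$ has a moment of order greater than $4d$ on $\Z^d$ \cite{biskupR}, or greater than $3$ on $\Z$ \cite{biskupP}. Our Theorem~\ref{thm:energy} is an inequality of the same kind with the optimal weight; we do not address invariance principles. For general persistently excited positive semidefinite flows in fixed dimension, the worst decay rate is determined in \cite{chitour} and has no logarithmic correction.

The rest of the paper has four sections. Section~II proves the energy inequality and the bounds. Section~III establishes optimality within the RIDL class. Section~IV gives examples, and Section~V discusses what remains open.

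\section{Noise in consensus with dependent updates}

Let $\bar G=(V,E)$ be a connected undirected graph with $N\ge2$ nodes. For an edge $e=\{i,j\}$, oriented arbitrarily, define the vector $b_e$ by $b_e^Tx=x_i-x_j$. The Laplacian of $\bar G$ is $\bar L=\sum_eb_eb_e^T$, and eigenvalues are always listed in increasing order. Given weights $a_e(t)\in[0,1]$, we set
\[
L(t)=\sum_{e\in E}a_e(t)b_eb_e^T,\qquad P(t)=I-\epsilon L(t),
\]
where $k:=\epsilon d_{\max}\in(0,1)$. The noiseless dynamics is
\begin{equation}\label{eq:dyn}
x(t+1)=P(t)x(t).
\end{equation}
We write $\Omega=I-N^{-1}\one\one^T$ and $Q(t)=P(t-1)\cdots P(0)$, with $Q(0)=I$. Since $0\preceq\epsilon L(t)\preceq2kI$, we have $I-P(t)^2\succeq2(1-k)\epsilon L(t)$. Hence $\|\Omega x(t)\|$ is nonincreasing along \eqref{eq:dyn}, and
\begin{equation}\label{eq:diss}
\epsilon\sum_{t\ge t_0}x(t)^TL(t)x(t)\le\frac{\|\Omega x(t_0)\|^2}{2(1-k)}.
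\end{equation}

The \emph{waiting time} of edge $e$ is, as in \cite{biskupR},
\begin{equation}\label{eq:T}
T_e(t)=\inf\Big\{n\ge1:\sum_{s=t}^{t+n-1}a_e(s)\ge1\Big\},
\end{equation}
and $T_e=T_e(0)$. For weights in $\{0,1\}$, it counts the steps up to and including the next activation. The function $\Phi$ is increasing on $[1,\infty)$ and satisfies $\Phi(1)=1$ and $\sum_n1/\Phi(n)<\infty$. We put $\Phi(\infty)=\infty$.

For resistances $r_e\in(0,\infty]$, let $R_{ij}(r)$ be the effective resistance between $i$ and $j$. By Thomson's principle, it is the minimum of $\sum_er_e\iota_e^2$ over unit flows $\iota$ from $i$ to $j$. Its average has the spectral expression \cite[Ch.~5]{fagnani}
\[
\Ra(r)=\frac1{2N^2}\sum_{i,j}R_{ij}(r)=\frac1N\sum_{i=2}^N\frac1{\lambda_i(\sum_er_e^{-1}b_eb_e^T)}.
\]
We write $\Ra$ when all resistances equal one. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_k$ denotes a positive constant that depends only on $k$.

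\subsection{An energy inequality}

Inequality \eqref{eq:diss} controls the difference across an edge only while the edge is active. Our first goal is to control it at all times. This subsection is deterministic, and it begins with two lemmas about scalar sequences.

For $g:\Z\to\mathbb R$, let $Mg(s)$ be the supremum of the averages of $|g|$ over the finite intervals of $\Z$ that contain $s$. The Hardy--Littlewood theorem \cite{stein} states that $\|Mg\|_p\le C_p\|g\|_p$ for $p>1$. Norms without subscript are $\ell^2$ norms.

We use a randomly shifted dyadic grid. Given independent fair bits $\omega_0,\omega_1,\dots$, the \emph{cells of level $n$} are the translates by multiples of $2^n$ of the interval $\sum_{i<n}\omega_i2^i+\{0,\dots,2^n-1\}$. Each cell of level $n+1$ is the union of two cells of level $n$. The operators $\Pi_n$ that average over the cells of level $n$ are therefore nested orthogonal projections. Their mean $\E_\omega\Pi_n$ is the convolution with $F_n(s)=4^{-n}\max\{2^n-|s|,0\}$.

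Let $\mathcal F$ be the space of $f:\Z\to\mathbb R$ such that $\Delta f(t)=f(t+1)-f(t)$ has finite support. For $f\in\mathcal F$, define
\begin{align}
\cK f&=\sum_{n\ge0}(2n+1)\,F_n*\Delta f,\nonumber\\
\cN(f)&=\langle\Delta f,\cK f\rangle=\E_\omega\sum_{n\ge0}(2n+1)\|\Pi_n\Delta f\|^2.\label{eq:N}
\end{align}
Both series converge, because $\|\Pi_n\Delta f\|\le2^{-n/2}\|\Delta f\|_1$. Thus $\cN$ is a finite, positive semidefinite quadratic form. Moving $\Delta$ onto $F_n$ gives
\begin{equation}\label{eq:K}
|\cK f(t)|\le\sum_{n\ge0}(2n+1)4^{-n}\sum_{s:|s-t|\le2^n}|f(s)|.
\end{equation}

The first lemma is a logarithmic version of the classical pointwise inequality for Sobolev functions \cite{hajlasz}.

\begin{lemma}[Increments]\label{lem:inc}
For $f\in\mathcal F$, let
\[
f^\sharp(s)=\sup_{t\ne s}\frac{|f(t)-f(s)|}{\Phi(|t-s|)^{1/2}}.
\]
Then $\|f^\sharp\|^2\le C\cN(f)$.
\end{lemma}

\begin{proof}
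Fix the grid, and let $v_n=\Pi_n\Delta f$ and $w=\sum_{n\ge0}v_n$. Since $\langle v_n,v_j\rangle=\|v_{\max\{n,j\}}\|^2$, we have $\E_\omega\|w\|^2=\cN(f)$. Moreover, $\Pi_nw=(n+1)v_n+\sum_{j>n}v_j$, so that $\Pi_nw-\Pi_{n+1}w=(n+1)(v_n-v_{n+1})$. Summation by parts yields
\[
v_n=\frac{\Pi_nw}{n+1}-\sum_{j>n}\frac{\Pi_jw}{j(j+1)}.
\]
As $|\Pi_jw|\le Mw$ for every $j$, we obtain
\begin{equation}\label{eq:vn}
|v_n|\le\frac{2Mw}{n+1}.
\end{equation}

Let $d=|t-s|\ge1$ and $H=[\min\{s,t\},\max\{s,t\})\cap\Z$. Partition $H$ into the maximal cells that it contains; there are at most two of each level. If $n(h)$ is the level of the cell that contains $h\in H$, then
\[
\sum_{h\in H}\frac1{(n(h)+1)^3}\le\sum_{n:2^n\le d}\frac{2^{n+1}}{(n+1)^3}\le\frac{Cd}{(1+\ln d)^3}.
\]
Now $\sum_{h\in H}\Delta f(h)=\sum_{h\in H}v_{n(h)}(h)$. By \eqref{eq:vn} and H\"older's inequality,
\begin{align*}
|f(t)-f(s)|&\le\frac{Cd^{1/3}}{1+\ln d}\Big(\sum_{h\in H}Mw(h)^{3/2}\Big)^{2/3}\\
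&\le\frac{Cd}{1+\ln d}\Big(M\big[(Mw)^{3/2}\big](s)\Big)^{2/3},
\end{align*}
because $H\cup\{s\}$ is an interval with at most $2d$ points. The maximal theorem, used with $p=4/3$ and then with $p=2$, gives $\|f^\sharp\|^2\le C\|Mw\|^2\le C\|w\|^2$. Averaging over the grid completes the proof.
\end{proof}

\begin{lemma}[Control from the active times]\label{lem:act}
Let $a:\Z\to[0,1]$ have finite support, and define $T(t)$ from $a$ as in \eqref{eq:T}. For every $f\in\mathcal F$,
\begin{multline}\label{eq:act}
\sum_t\frac{f(t)^2}{\Phi(T(t))}+\sum_ta(t)(\cK f(t))^2\\
\le C\Big(\sum_ta(t)f(t)^2+\cN(f)\Big).
\end{multline}
\end{lemma}

\begin{proof}
Suppose first that $a$ is the indicator of a finite set $S$. If $S$ is empty, the left side vanishes. Otherwise, let $s^*$ be a point of $S$ nearest to $s$, and let $\rho(s)=1+|s-s^*|$. Then $\rho(s)\le T(s)$ and
\[
|f(s)|\le|f(s^*)|+\Phi(\rho(s))^{1/2}f^\sharp(s).
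\]
Lemma~\ref{lem:inc} and the summability of $1/\Phi$ give
\begin{equation}\label{eq:W}
W:=\sum_s\frac{f(s)^2}{\Phi(\rho(s))}\le C\Big(\sum_{t\in S}f(t)^2+\cN(f)\Big).
\end{equation}
This bounds the first sum in \eqref{eq:act}.

For the second sum we use duality, as is customary for Marcinkiewicz integrals. Let $g=a\,\cK f$, which is supported on $S$. The sum of $|g(t)|$ over $|t-s|\le2^n$ vanishes if $2^n<\rho(s)-1$, and it is always at most $3\cdot2^nMg(s)$. By \eqref{eq:K},
\begin{align*}
\|g\|^2&=\langle g,\cK f\rangle\le3\sum_s|f(s)|Mg(s)\!\!\sum_{n:2^n\ge\rho(s)-1}\!\!\frac{2n+1}{2^n}\\
&\le C\sum_s\frac{|f(s)|\,Mg(s)}{\Phi(\rho(s))^{1/2}}\le CW^{1/2}\|g\|.
\end{align*}
Hence $\|g\|^2\le CW$, and \eqref{eq:W} proves \eqref{eq:act} for indicators.

For general $a$ we use systematic sampling. Let $A(t)=\sum_{s<t}a(s)$, let $U$ be uniform on $[0,1)$, and let $S$ be the set of times $t$ such that $[A(t),A(t+1))$ meets $U+\Z$. Then $\Prob(t\in S)=a(t)$. Every interval on which $a$ sums to at least one contains a point of $S$, so the waiting times of $S$ do not exceed those of $a$. It remains to apply \eqref{eq:act} to the indicator of $S$ and to average over $U$.
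\end{proof}

\begin{theorem}[Energy inequality]\label{thm:energy}
There is an absolute constant $C_0\ge1$ such that, for all weights $a_e(t)\in[0,1]$, every solution of \eqref{eq:dyn} started at a time $t_0$ satisfies
\begin{equation}\label{eq:energy}
\epsilon\sum_{t\ge t_0}\sum_{e\in E}\frac{(b_e^Tx(t))^2}{\Phi(T_e(t))}\le\frac{C_0}{1-k}\|\Omega x(t_0)\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Fix $t_1>t_0$ and replace the weights by zero outside $[t_0,t_1)$. The solution then extends to all of $\Z$, and it is constant for $t\le t_0$ and for $t\ge t_1$. Thus the sequences $x_i$ and $f_e=b_e^Tx$ belong to $\mathcal F$. Let
\[
D=\epsilon\sum_{e,t}a_e(t)f_e(t)^2,\qquad X=\sum_{i\in V}\cN(x_i).
\]
Since $\cN(x_i-x_j)\le2\cN(x_i)+2\cN(x_j)$, we have $\epsilon\sum_e\cN(f_e)\le2kX$. Denote by $\tilde T_e$ the waiting times of the truncated weights. Summing \eqref{eq:act} over the edges gives
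\begin{equation}\label{eq:sum}
\epsilon\sum_{e,t}\Big(\frac{f_e(t)^2}{\Phi(\tilde T_e(t))}+a_e(t)(\cK f_e(t))^2\Big)\le C(D+X).
\end{equation}

The dynamics reads $\Delta x(t)=-\epsilon\sum_ea_e(t)f_e(t)b_e$. The operator $\cK$ is linear and acts only on time, so \eqref{eq:N} becomes
\[
X=\sum_i\langle\Delta x_i,\cK x_i\rangle=-\epsilon\sum_{e,t}a_e(t)f_e(t)\,\cK f_e(t).
\]
The Cauchy--Schwarz inequality and \eqref{eq:sum} yield $X^2\le CD(D+X)$. As $X$ is finite, $X\le CD$. The right side of \eqref{eq:sum} is therefore at most $CD$, and $D$ is bounded by \eqref{eq:diss}. Finally, $\tilde T_e(t)=T_e(t)$ whenever $t\ge t_0$ and $t+T_e(t)\le t_1$. Letting $t_1\to\infty$ proves \eqref{eq:energy}.
\end{proof}

\begin{remark}[Origin of the logarithm]
It is immediate that the dissipation $D$ controls $\sum_i\|\Delta x_i\|^2$, and Hardy's inequality then gives \eqref{eq:energy} with $T^2$ in place of $\Phi(T)$. The proof above shows that $D$ controls the larger quantity $X$, in which a motion on time scale $2^n$ is weighted by about $n^2$. This uses the fact that the flow through an edge vanishes while the edge is inactive.
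\end{remark}

\subsection{Upper and lower bounds}

We now add noise. For a deterministic initial state, consider
\begin{gather*}
x(t+1)=P(t)x(t)+\xi(t),\\
\Jn=\frac1N\lim_{t\to\infty}\E\big[\|\Omega x(t)\|^2\big].
\end{gather*}

\begin{assumption}\label{as}
The vector process $(a_e(t))_{e\in E}$, $t\ge0$, is stationary and independent of the noise. The variables $\xi_i(t)$ are uncorrelated, with zero mean and variance $\sigma^2>0$.
\end{assumption}

Let $u_t=\E\|Q(t)\Omega\|_F^2$, a nonincreasing sequence with $u_0=N-1$. Under Assumption~\ref{as},
\[
\E\|\Omega x(t)\|^2=\E\|Q(t)\Omega x(0)\|^2+\sigma^2\sum_{s<t}u_s.
\]
The first term is at most $u_t\|x(0)\|^2$, so it tends to zero when the series converges. Hence the limit exists in $(0,\infty]$, and
\begin{equation}\label{eq:series}
\Jn=\frac{\sigma^2}N\sum_{t\ge0}u_t.
\end{equation}

\begin{theorem}[Resistance bounds]\label{thm:main}
Under Assumption~\ref{as}, let $\underline r_e=1/\E[a_e(0)]$ and $r_e=\E[\Phi(T_e)]$. Then
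\begin{equation}\label{eq:main}
\frac{(1-k)\sigma^2}{8\epsilon}\Ra(\underline r)\le\Jn\le\frac{38\,C_0\sigma^2}{(1-k)\epsilon}\Ra(r).
\end{equation}
In particular, if $r_e\le\Lambda$ for every edge, then
\begin{equation}\label{eq:law}
\frac{1-k}{8k}\le\frac{\Jn}{\sigma^2d_{\max}\Ra}\le\frac{38\,C_0\Lambda}{k(1-k)}.
\end{equation}
\end{theorem}

\begin{proof}
For the lower bound, let $z\perp\one$ be a unit eigenvector of $\epsilon\E[L(0)]$ with eigenvalue $\lambda$, and let $x(t)=Q(t)z$. By the Cauchy--Schwarz inequality and \eqref{eq:diss},
\[
1-\E[z^Tx(t)]=\epsilon\sum_{s<t}\E[z^TL(s)x(s)]\le\sqrt{\frac{t\lambda}{2(1-k)}}.
\]
Thus $\E\|x(t)\|^2\ge1/4$ for $0\le t\le(1-k)/(2\lambda)$. It follows that $\sum_t\E\|Q(t)z\|^2\ge(1-k)/(8\lambda)$, with both sides infinite if $\lambda=0$. We sum over an orthonormal eigenbasis of $\one^\perp$ and use \eqref{eq:series}.

For the upper bound, we use a spectral form of Nash's argument. We may assume that $\Ra(r)<\infty$. Then the matrix
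\[
A(t)=\epsilon\sum_e\frac{b_eb_e^T}{\Phi(T_e(t))}
\]
almost surely has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_N\le2$, and their law does not depend on $t$. Let $Y(t)=Q(t)\Omega$, $h_t=\E\,\mathrm{tr}(Y(t)^TA(t)Y(t))$ and $\kappa=C_0/(1-k)$. Theorem~\ref{thm:energy}, applied to the columns of $Y$, gives
\begin{equation}\label{eq:tail}
\sum_{t\ge n}h_t\le\kappa u_n\qquad\text{for all }n\ge0.
\end{equation}

Let $z_i$ be orthonormal eigenvectors of $A(t)$. Then $\|Y\|_F^2=\sum_{i\ge2}\|Y^Tz_i\|^2$, where each term is at most one, and $\mathrm{tr}(Y^TAY)=\sum_{i\ge2}\mu_i\|Y^Tz_i\|^2$. Therefore, for every $\theta>0$,
\[
u_t\le\nu(\theta)+h_t/\theta,\qquad\nu(\theta):=\E\,\#\{i\ge2:\mu_i\le\theta\}.
\]
Average over $n\le t<2n$ with $\theta=4\kappa/n$. By \eqref{eq:tail} and the monotonicity of $u_t$,
\[
u_{2n}\le\nu(4\kappa/n)+u_n/4.
\]
Let $\Gamma=\E\sum_{i\ge2}1/\mu_i$, so that $\sum_{j\ge0}2^j\nu(4\kappa2^{-j})\le8\kappa\Gamma$. We multiply the last display by $2n$, sum over $n=1,2,4,\dots,2^J$, absorb the last term into the left side, and let $J\to\infty$. This gives
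\[
\sum_{t\ge1}u_t\le\sum_{j\ge0}2^ju_{2^j}\le2u_1+32\kappa\Gamma.
\]
Since $u_1\le u_0=N-1\le2\Gamma$, we obtain $\sum_{t\ge0}u_t\le38\kappa\Gamma$.

Finally, $\epsilon\Gamma/N$ is the expected average effective resistance of the network with random resistances $\Phi(T_e)$. In Thomson's principle for this network, take as test flows the optimal flows for $r$. Taking expectations shows that $\epsilon\Gamma/N\le\Ra(r)$, which proves \eqref{eq:main}. Inequality \eqref{eq:law} follows from $\underline r_e\ge1$, $\epsilon=k/d_{\max}$ and the monotonicity of effective resistances.
\end{proof}

For a deterministic sequence of weights, the \emph{convergence time} $\tau$ is the least $n$ such that $\|P(t+n-1)\cdots P(t)\Omega\|_2\le1/2$ for all $t\ge0$, where $\|\cdot\|_2$ is the spectral norm.

\begin{corollary}[Bounded waiting times]\label{cor}
If $T_e(t)\le B$ for all $e$ and $t$, then
\[
\tau\le\frac{4C_0}{1-k}\,\frac{\Phi(B)}{\epsilon\lambda_2(\bar L)}.
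\]
\end{corollary}

\begin{proof}
The first $n+1$ times in \eqref{eq:energy} contribute at least $(n+1)\epsilon\lambda_2(\bar L)\|\Omega x(t_0+n)\|^2/\Phi(B)$. It suffices to take for $n$ the integer part of the stated bound.
\end{proof}

\section{Optimality for Randomly Induced Discretized Laplacians}

We say that $P(t)$ is a RIDL if $a_e(t)=\gamma_i(t)\gamma_j(t)$ for every edge $e=\{i,j\}$, where $\gamma_i(t)\in\{0,1\}$ indicates whether node $i$ is active. This is the model of \cite{vfp} without its independence assumption. The upper bounds of Section~II are attained in this class.

\begin{theorem}[Matching examples]\label{thm:ex}
Fix $k\in(0,1)$ and an integer $B\ge8$. There are arbitrarily large connected graphs with $d_{\max}=4$, each with a periodic schedule of active nodes, such that $T_e(t)\le B$ for all $e,t$ and
\[
\tau\ge c_k\frac{\Phi(B)}{\lambda_2(\bar L)},\qquad\Jn\ge c_k\sigma^2\Phi(B)\Ra.
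\]
In the second inequality, the schedule is made stationary by a uniform random time shift.
\end{theorem}

The construction imitates a counter-current heat exchanger. Every node is assigned a moving position, and nodes interact only while their positions are close. The positions then behave like a solution of \eqref{eq:dyn} that dissipates very little, although many edges join distant positions most of the time. A butterfly wiring keeps the degrees bounded.

\begin{proof}
Let $\ell=\lfloor\log_2B\rfloor-1\ge2$ and $m=2^\ell$, so that $2m\le B<4m$. Take any integer $q\ge22m^2\ell^2$ and set $Z=qm$.

\emph{Step 1: the graph and the schedule.}
For each level $n=0,\dots,2\ell$, let $m_n=\min\{2^n,m\}$ and divide $[0,Z]$ into \emph{bands} $[jm_n,(j+1)m_n]$. Each band carries $2m_n$ nodes, called \emph{shuttles}, which are indexed by a phase $\beta$ modulo $2m_n$. The position of such a shuttle $v$ is
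\[
y_v(t)=jm_n+\mathrm{dist}(t+\beta,\,2m_n\Z).
\]
It moves back and forth across its band at unit speed. During each step $t\to t+1$, every unit segment $[s,s+1]$ is crossed in each direction by exactly one shuttle of each level. Shuttles are always active. The edges and the remaining nodes are of three kinds.

(i) The two shuttles in each band of level $0$ are adjacent.

(ii) Let $v$ be a shuttle of level $n\ge1$ and phase $\beta$, and let $H$ be a band of level $n-1$ contained in the band of $v$. There are two such bands if $n\le\ell$, and one if $n>\ell$. Let $v'$ be the shuttle of $H$ whose phase, modulo $2m_{n-1}$, is $\beta+m_{n-1}$ if $H$ is the upper half of the band of $v$, and $\beta$ otherwise. Then $y_{v'}(t)=y_v(t)$ whenever $y_v(t)\in H$. We add a node, called a \emph{switch}, adjacent to $v$ and $v'$. Its position is the point of $H$ nearest to $y_v(t)$. It is active at time $t$ exactly when both $y_v(t)$ and $y_v(t+1)$ lie in $H$.

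(iii) Consider two consecutive bands of a level $n>\ell$. The shuttle of phase $\beta$ in the lower band and the shuttle of phase $\beta+m$ in the upper band reach the common endpoint at the same times. For each $\beta$ we add a node, called a \emph{bridge}, adjacent to these two shuttles. Its position is that endpoint, and it is active exactly when the two shuttles are there.

A shuttle plays the role of $v'$ twice if its level is below $\ell$, and at most once otherwise. Hence all degrees are at most four, with equality at level $1$. The schedule has period $2m$ and activates every edge in each period, so $T_e(t)\le B$. There are $(4\ell+2)Z$ shuttles, $6\ell Z$ switches and at most $2\ell Z$ bridges. Thus $N\le13\ell Z$.

\emph{Step 2: the resistance is small.}
For $0\le j<q$, let block $j$ consist of the shuttles whose bands lie in $[jm,(j+1)m]$, together with their switches. It has $(10\ell+2)m\le11\ell m$ nodes. By (ii), each shuttle is connected within its block to a level-$0$ shuttle of every unit segment of its band. Together with (i), this shows that each block is connected.

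The bridges and the shuttles of levels above $\ell$ form $2m\ell$ disjoint paths of length $2(q-1)$, each of which meets every block once. To send a unit flow between nodes of different blocks, we spread it equally over these paths along a spanning tree of the first block, follow the paths, and collect it along a spanning tree of the last block. Each tree edge carries at most one unit. For nodes of the same block we use only the tree. Thomson's principle gives
\[
R_{ij}\le22\ell m+\frac q{m\ell}\le\frac{2q}{m\ell}
\]
for all $i,j$. Consequently,
\begin{equation}\label{eq:static}
\frac1{\lambda_2(\bar L)}\le N\Ra\le13\ell Z\,\frac q{m\ell}=13q^2.
\end{equation}

\emph{Step 3: the dynamics is slow.}
Fix a step $t\to t+1$ and a unit segment. The nodes that cross the segment upwards are $2\ell+1$ shuttles and the $2\ell$ active switches that join them in order of level. The same holds downwards, and the edge (i) links the two groups. So the nodes that cross the segment form a path of $8\ell+1$ active edges. These $Z$ paths are disjoint, and all other nodes stay in place.

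In particular, the entries of the position vector $y(t)$ are only permuted in time, so $\eta=\|\Omega y(t)\|$ is constant. Every integer in $[0,Z]$ is the position of at least $2\ell$ shuttles, whence
\begin{equation}\label{eq:eta}
\eta^2\ge2\ell\sum_{s=0}^Z(s-Z/2)^2\ge\ell Z^3/6.
\end{equation}

Let $x\in\mathbb R^N$ and $\mathcal E_t(x)=x^TL(t)x$. The contribution of one path to $(y(t+1)-y(t))^Tx$ is a sum of $4\ell+1$ differences of values of $x$ on that path. Applying the Cauchy--Schwarz inequality along each path, and then over the paths, we get
\begin{align*}
|(y(t+1)-y(t))^Tx|&\le(4\ell+1)\sqrt{(8\ell+1)Z\,\mathcal E_t(x)}\\
&\le15\sqrt{\ell^3Z\,\mathcal E_t(x)}.
\end{align*}
The endpoints of an edge that is active at time $t$ have positions at distance at most one at time $t+1$. There are at most $26\ell Z$ edges and $\epsilon=k/4<1/4$, so
\[
\epsilon\,|y(t+1)^TL(t)x|\le\tfrac14\sqrt{26\ell Z\,\mathcal E_t(x)}\le\sqrt{\ell^3Z\,\mathcal E_t(x)}.
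\]
Along a solution of \eqref{eq:dyn}, the quantity $y(t)^Tx(t)$ therefore changes in one step by at most $16\sqrt{\ell^3Z\,\mathcal E_t(x(t))}$.

Start at any time $t_0$ from $x(t_0)=\Omega y(t_0)$. Summing over $n$ steps and using \eqref{eq:diss}, we find
\[
y(t_0+n)^Tx(t_0+n)\ge\eta^2-16\eta\sqrt{\frac{2n\ell^3Z}{k(1-k)}}.
\]
By \eqref{eq:eta}, the right side is at least $2\eta^2/3$ for all $n\le n^*:=c\,k(1-k)Z^2/\ell^2$, where $c$ is a small absolute constant. The left side is at most $\eta\|x(t_0+n)\|$, because $x(t)\perp\one$. Thus
\begin{equation}\label{eq:slow}
\|P(t_0+n-1)\cdots P(t_0)\Omega\|_2\ge2/3
\end{equation}
for every $t_0$ and $0\le n\le n^*$. Hence $\tau\ge n^*$, and \eqref{eq:series} gives $\Jn\ge4\sigma^2n^*/(9N)$. Since $Z=qm$ and $(m/\ell)^2\ge c\,\Phi(B)$, inequality \eqref{eq:static} yields
\begin{equation}\label{eq:nstar}
n^*\ge c_k\Phi(B)N\Ra\ge c_k\Phi(B)/\lambda_2(\bar L).
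\end{equation}
Both claims follow.
\end{proof}

We can now identify all the moment conditions on the waiting times that imply the resistance law.

\begin{theorem}[Sharp moment condition]\label{thm:iff}
Fix $k\in(0,1)$. Let $\psi:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing, and put $\psi(\infty)=\infty$. The following statements are equivalent.
\begin{itemize}
\item[(a)] For every $\Lambda<\infty$, the ratio $\Jn/(\sigma^2d_{\max}\Ra)$ is bounded over all connected graphs and all processes that satisfy Assumption~\ref{as} and $\max_e\E[\psi(T_e)]\le\Lambda$.
\item[(b)] The same holds over graphs with $d_{\max}=4$ and stationary ergodic RIDLs.
\item[(c)] $\inf_n\psi(n)/\Phi(n)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:law}, (c) implies (a), and (a) clearly implies (b). Assume (b). For $B\ge16$, take a graph and a schedule constructed in Theorem~\ref{thm:ex} for $\lfloor B/2\rfloor$. The period satisfies $2m\le B/2$.

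Divide time into periods of length $2m$, with a uniform random shift. In each period the system is in one of two modes: either it follows the schedule, or all nodes are active. Initially the first mode has probability $1/\psi(B)$. At the start of each new period, the mode is redrawn from this law with probability $\delta>0$ and is kept otherwise. The pair formed by the phase and the mode is a stationary finite Markov chain that is irreducible on its support. The resulting RIDL is therefore ergodic.

Every full period activates every edge, so $T_e\le4m\le B$. In the second mode, $T_e=1$. Hence $\E[\psi(T_e)]\le1+\psi(1)$, a bound that does not depend on $B$.

Choose $\delta$ so that $(1-\delta)^{n^*}\ge1/2$. With probability at least $1/(2\psi(B))$, the system follows the schedule up to time $n^*$. Then \eqref{eq:slow} gives $u_t\ge2/(9\psi(B))$ for $t\le n^*$. By \eqref{eq:series} and \eqref{eq:nstar},
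\[
\Jn\ge c_k\sigma^2\Ra\,\Phi(B)/\psi(B).
\]
So (b) forces $\Phi/\psi$ to be bounded, which is (c).
\end{proof}

\section{Examples: dependent activations}

In this section Assumption~\ref{as} holds, $k$ and $\sigma^2$ are fixed, and the parameters $\alpha$ and $\Lambda$ do not depend on $N$. In each example the $r_e$ are uniformly bounded, so that $\Jn=\Theta(d_{\max}\Ra)$ by \eqref{eq:law}. With the known values of $\Ra$ \cite{fagnani,vfp}, the index is $\Theta(N)$ on stars and paths, $\Theta(\log N)$ on square grids, and $\Theta(1)$ on cubic grids and complete graphs.

\paragraph{Markovian arrivals and departures}
Let the $\gamma_i$ be independent stationary two-state Markov chains. Suppose that, from either state, a node is active at the next step with probability at least $\alpha>0$. Then $\Prob(T_e>n)\le(1-\alpha^2)^n$, and $r_e\le\E[T_e^2]\le2\alpha^{-4}$. This includes the i.i.d.\ model with activation probability $p=\alpha$, for which \cite{vfp} gives the better factor $p^{-3}$.

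\paragraph{Heavy-tailed outages}
Suppose only that $\Prob(T_e>n)\le\Lambda n^{-2}$ for all $e$ and $n$. The outages of different agents may be arbitrarily correlated, and $\E[T_e^2]$ may be infinite. Since $\Phi'(s)\le2s/(1+\ln s)^2$, we have
\begin{align*}
r_e&=1+\sum_{n\ge1}\big(\Phi(n+1)-\Phi(n)\big)\Prob(T_e>n)\\
&\le1+\sum_{n\ge1}\frac{4\Lambda}{n(1+\ln n)^2}\le1+C\Lambda.
\end{align*}
The exponent $2$ is critical. For $0<\zeta<2$, Theorem~\ref{thm:iff} with $\psi(n)=n^\zeta$ and Markov's inequality show that a uniform tail bound of order $n^{-\zeta}$ does not imply the resistance law.

\paragraph{Four-wise independent activations}
Suppose that $a_e(t)\in\{0,1\}$ has mean at least $\alpha>0$ and that, for each edge, its values at any four distinct times are independent. The fourth central moment of $\sum_{t<n}a_e(t)$ is then at most $3n^2$, so $\Prob(T_e>n)\le3\alpha^{-4}n^{-2}$. The previous example applies. In both of these examples, it is the logarithm in $\Phi$ that makes the series converge.

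\section{Conclusions}

For stationary symmetric updates $I-\epsilon L(t)$ with weights in $[0,1]$, fixed $\epsilon d_{\max}<1$ and independent noise, an intermittent edge costs at most as much as a resistor of value $\E[\Phi(T_e)]$, up to a constant factor. The law $\Jn=\Theta(d_{\max}\Ra)$ therefore survives any dependence that keeps these values bounded, and no weaker moment condition on the waiting times guarantees it on all graphs. The same function $\Phi$ gives the worst-case convergence time under bounded waiting times.

Optimality holds in the worst case over graphs and processes. Our examples rely on a special graph and on coordinated agents, and a given system may perform much better than the upper bound. It remains open to find the optimal function of the waiting time on lattices, and for agents whose activity processes are mutually independent but otherwise arbitrary.

\end{document}
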